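\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\kk}{\mathbf{k}}
\newcommand{\rr}{\mathbf{r}}
\newcommand{\loss}{\mathcal{L}}
\newcommand{\ra}{r_{\mathrm{a}}}
\newcommand{\ro}{r_{\mathrm{o}}}

\DeclareMathOperator{\adim}{adim}
\DeclareMathOperator{\aDim}{aDim}
\DeclareMathOperator{\odim}{odim}
\DeclareMathOperator{\oDim}{oDim}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\cmd}{cmd}

\newcommand{\odimFS}[1]{\odim_{\textup{FS}}^{#1}}
\newcommand{\oDimFS}[1]{\oDim_{\textup{FS}}^{#1}}
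\newcommand{\adimFS}[1]{\adim_{\textup{FS}}^{#1}}
\newcommand{\aDimFS}[1]{\aDim_{\textup{FS}}^{#1}}

\title{Prescribing the Multi-Head Finite-State Predimensions of a Sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For each number $h$ of heads, an infinite sequence has four finite-state predimensions, according to whether the gambler's trailing heads are adaptive or oblivious and whether ordinary or strong success is required. Earlier work showed that passing from $h$ to $h+1$ heads can lower these quantities by the reciprocal of the $(h+1)$st prime, and that adaptivity can lower them by more than $0.3$. We determine exactly which values they can take, for all $h$ simultaneously and over every finite alphabet with at least two symbols. The only constraints are the immediate ones: the values lie in $[0,1]$ and are nonincreasing in $h$, ordinary values are at most strong values, and adaptive values are at most oblivious values, with equality when $h=1$. In particular, for every $h\geq1$ there is a sequence whose adaptive $h$-head predimension is $1$ and whose oblivious $(h+1)$-head strong predimension is $0$. Our lower bounds for adaptive gamblers also hold when the trailing heads may move in both directions.
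\end{abstract}

\section{Introduction}

This paper characterizes the joint values of the adaptive and oblivious multi-head finite-state predimensions of a sequence, showing that they obey no relations beyond those built into their definitions.

The finite-state dimension of Dai, Lathrop, Lutz, and Mayordomo~\cite{DLLM04} and the finite-state strong dimension of Athreya, Hitchcock, Lutz, and Mayordomo~\cite{AHLM07} describe how quickly a finite automaton can make money by betting on a sequence. The sequences of finite-state dimension $1$ are exactly the normal ones~\cite{SS72,BHV05}. Normality is compatible with simple long-range structure, however: Becher, Carton, and Heiber~\cite{BCH18} constructed a normal sequence whose $n$th and $2n$th symbols always agree.

Huang, Li, Lutz, and Lutz~\cite{HLLL} gave gamblers access to such structure by adding trailing heads, which reread the sequence on a fixed, or \emph{oblivious}, schedule. The resulting $h$-head predimensions also have a characterization by compression~\cite{Lutz}. In analogy with the theorem of Yao and Rivest~\cite{YR78} for language recognition, Huang et al.\ proved that they form a strict hierarchy. Their example has $h$-head predimension $1$ and $(h+1)$-head strong predimension at most $1-1/p_{h+1}$, where $p_{h+1}$ is the $(h+1)$st prime.

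Cruz, Glashausser, Li, and Lutz~\cite{CGLL} introduced \emph{adaptive} gamblers, whose head movements depend on the data, and proved two theorems about them. Their hierarchy theorem shows that the example of~\cite{HLLL} still has predimension $1$ for $h$ adaptive heads. Their separation theorem shows that $h$ adaptive heads can outperform $h$ oblivious heads for each $h\geq2$. Both gaps tend to $0$ as $h$ grows, and they asked how large the separation can be. Cruz, Glashausser, and Lutz~\cite{CGL} later found a binary sequence on which two adaptive heads outperform any number of oblivious heads by more than $0.3$.

Our main result, Theorem~\ref{thm:main}, contains the optimal form of each of these separations. Choose, for every $h\geq1$, four numbers in $[0,1]$ as the intended values of
\[\adimFS{(h)}(X),\qquad\aDimFS{(h)}(X),\qquad\odimFS{(h)}(X),\qquad\oDimFS{(h)}(X).\]
Suppose that each is nonincreasing in $h$, that ordinary values are at most strong values, and that adaptive values are at most oblivious values, with equality at $h=1$. We prove that a single sequence $X$ has all of the chosen values. Thus the gap in the hierarchy theorem improves from $1/p_{h+1}$ to $1$. For any $2\leq h\leq h'\leq\infty$, the adaptive predimensions can fall from $1$ to $0$ at exactly $h$ heads while the oblivious ones do so at exactly $h'$ heads. Moreover, one sequence can witness every step of both hierarchies. For one head, the possibility of prescribing finite-state dimension and strong dimension is contained in work of Gu, Lutz, and Moser~\cite{GLM07}.

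As in~\cite{HLLL,CGLL,CGL}, we prove lower bounds by showing that a substring is unpredictable given everything the trailing heads can reach while it is being read. Those papers apply Kolmogorov complexity to substrings of linear length. That cannot give a gap of $1$, because a sequence of strong predimension $0$ has prefixes of sublinear complexity. We instead use a probabilistic construction in which short, widely separated substrings are shares of a common random object. Any $r$ shares are independent, but they nearly determine the others. This is the principle of threshold secret sharing~\cite{Sha79,AB83}, and we implement it with polynomial remainder codes~\cite{Sto63,YL12}. A tensor product of these codes lets infinitely many gamblers, with head speeds approaching $1$, profit from the same symbols.

To control the adaptive and oblivious values separately, we displace some shares by amounts that are unbounded but sublinear. Oblivious heads cannot follow these displacements. Adaptive heads are guided to them by commands that occupy a vanishing fraction of the sequence. Sequences that direct a head also appear in~\cite{CGLL,CGL}, and Smith~\cite{Smi16} adjusts the distance between two heads after each wrong prediction. The difficulty here is that our sequence may be normal, so every command also occurs by accident with positive frequency. We arrange for accidental commands to be ignored where the gambler predicts well and to nearly cancel elsewhere.

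Section~\ref{sec:gamblers} recalls the gamblers, and Section~\ref{sec:dims} recalls the predimensions and states the main theorem. Section~\ref{sec:prelim} develops the partitions and codes we need. We define our gamblers in Section~\ref{sec:family} and one step of the construction of our sequence in Section~\ref{sec:strings}. Sections~\ref{sec:lb} and~\ref{sec:ub} prove lower and upper bounds for that step, Section~\ref{sec:proof} assembles the sequence, and Section~\ref{sec:conc} lists some remaining questions.

\section{Multi-Head Finite-State Gamblers}\label{sec:gamblers}

\subsection{Notation}

Fix an alphabet $\Sigma$ of size $b\geq2$, which we identify with the ring $\Z/b\Z$. Logarithms are to base $b$ unless another base is shown. Positions are numbered from $0$. For a string or sequence $X$ and a finite set $I$ of positions, $X[I]$ lists the symbols at those positions in order. An interval used as a set of positions stands for the integers it contains, and $X[m,n)$ abbreviates $X[[m,n)]$.

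\subsection{Adaptive, Oblivious, and Two-Way Gamblers}

\begin{definition}[\cite{CGLL}]
For $h\geq1$, an \emph{adaptive $h$-head finite-state gambler} $G$ consists of a finite set $Q$ of states, an initial state $q_0$, a transition function
\[\delta:Q\times\Sigma^h\to Q\times\{0,1\}^{h-1},\]
and a betting function $\beta$ that assigns to each state a rational probability distribution on $\Sigma$.
\end{definition}

We take the initial capital to be $1$, which does not affect any predimension. All heads begin at position $0$. At time $n$, the gambler is in a state $q_n$, its leading head is at position $n$, and its trailing heads are at positions $\pi_1(n),\ldots,\pi_{h-1}(n)$. It bets on $X[n]$ according to $\beta(q_n)$ and then applies $\delta$ to its state and the $h$ scanned symbols. This gives the next state and the distance by which each trailing head advances.

The gambler is \emph{oblivious} if its state has a component that evolves independently of the input and determines the head movements. That component is eventually periodic, which has the following consequence.

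\begin{observation}[\cite{HLLL}]\label{obs:speed}
Each trailing head $i$ of an oblivious gambler has a speed $\eta_i\in[0,1]$ such that $\pi_i(n)=\eta_in+O(1)$, with a constant depending only on the gambler.
\end{observation}

A \emph{two-way} gambler is defined like an adaptive gambler, but with moves in $\{-1,0,1\}^{h-1}$. A left move at position $0$ is ignored. Oblivious gamblers are special cases of adaptive gamblers, which are special cases of two-way gamblers. In all three models, $\pi_i(n)\leq n$.

\section{Multi-Head Finite-State Predimensions and Their Profiles}\label{sec:dims}

For a fixed input $X$, define the \emph{loss} of $G$ between times $m$ and $n$ by
\[\loss_G(m,n)=\sum_{t=m}^{n-1}\log\frac{1}{\beta(q_t)(X[t])}.\]
Each term lies in $[0,\infty]$. The \emph{$s$-gale} of $G$ has value $b^{sn-\loss_G(0,n)}$ after $n$ symbols. It \emph{succeeds} if these values are unbounded and \emph{succeeds strongly} if they tend to infinity. The $h$-head predimensions of~\cite{HLLL,CGLL} are the infima of those $s\geq0$ for which the $s$-gale of some $h$-head gambler of the relevant kind succeeds, or succeeds strongly. Equivalently,
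\begin{equation}\label{eq:dims}
\adimFS{(h)}(X)=\inf_G\liminf_{n\to\infty}\frac{\loss_G(0,n)}{n},\qquad
\aDimFS{(h)}(X)=\inf_G\limsup_{n\to\infty}\frac{\loss_G(0,n)}{n},
\end{equation}
where $G$ ranges over adaptive $h$-head gamblers. Restricting to oblivious gamblers gives $\odimFS{(h)}(X)$ and $\oDimFS{(h)}(X)$.

\begin{definition}
A \emph{profile} is a pair $(\alpha,\theta)$ of nonincreasing sequences $(\alpha_h)_{h\geq1}$ and $(\theta_h)_{h\geq1}$ in $[0,1]$ such that $\alpha_1=\theta_1$ and $\alpha_h\leq\theta_h$ for all $h$.
\end{definition}

\begin{theorem}\label{thm:main}
Let $\alpha^-,\alpha^+,\theta^-,\theta^+$ be sequences of real numbers. The following are equivalent.
\begin{enumerate}
\item There is a sequence $X\in\Sigma^\omega$ such that, for all $h\geq1$,
\[\adimFS{(h)}(X)=\alpha_h^-,\quad\aDimFS{(h)}(X)=\alpha_h^+,\quad\odimFS{(h)}(X)=\theta_h^-,\quad\oDimFS{(h)}(X)=\theta_h^+.\]
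\item Both $(\alpha^-,\theta^-)$ and $(\alpha^+,\theta^+)$ are profiles, and $\alpha_h^-\leq\alpha_h^+$ and $\theta_h^-\leq\theta_h^+$ for all $h\geq1$.
\end{enumerate}
When these hold, $X$ can be chosen so that, for every $h$, the infima in~\eqref{eq:dims} are unchanged if $G$ ranges over all two-way $h$-head gamblers.
\end{theorem}

The first statement implies the second because a gambler may bet uniformly, an extra head may be ignored, oblivious gamblers are adaptive, and every one-head gambler is oblivious. The remaining sections prove the converse. We first record three special cases, each with $\alpha^-=\alpha^+$ and $\theta^-=\theta^+$.

\begin{corollary}\label{cor:hier}
For each $h\geq1$ there is a sequence $X\in\Sigma^\omega$ with
\[\adimFS{(h)}(X)=1\quad\text{and}\quad\oDimFS{(h+1)}(X)=0.\]
The first equality holds even for two-way gamblers.
\end{corollary}

For $h=1$, this is a normal sequence whose oblivious two-head strong predimension is $0$.

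\begin{corollary}
Whenever $2\leq h\leq h'\leq\infty$, there is a sequence whose adaptive $m$-head predimensions equal $1$ for $m<h$ and $0$ for $m\geq h$, and whose oblivious $m$-head predimensions equal $1$ for $m<h'$ and $0$ for $m\geq h'$.
\end{corollary}

\begin{corollary}
There is a sequence whose adaptive $h$-head predimensions equal $1/h^2$ and whose oblivious $h$-head predimensions equal $1/h$, for all $h\geq1$.
\end{corollary}

\section{Combinatorial Preliminaries}\label{sec:prelim}

\subsection{Nested Partitions}

A head of constant speed links positions that differ by a constant factor. We therefore need partitions of $[1,2)$ that behave well under several dilations at once.

We will choose positive integers $a_1,a_2,\ldots$ and put $\rho_j=1+1/a_j$. The only \emph{$0$-cell} is $[1,2)$. Each $(j-1)$-cell $[u,v)$ is divided into \emph{$j$-cells}, namely the nonempty sets
\[[u\rho_j^e,u\rho_j^{e+1})\cap[u,v),\qquad e\in\N.\]
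For $x$ in this $j$-cell, let $e_j(x)=e$, and define integers $g_j(x)$ and $k_j(x)$ by
\[e_j(x)=j\,g_j(x)+k_j(x),\qquad 0\leq k_j(x)<j.\]
We call $j$ the \emph{level} of these digits. Having chosen $a_1,\ldots,a_{j-1}$, choose $a_j$ so large that the following hold.
\begin{enumerate}
\item[(P1)] $\rho_j^j\leq1+1/(16j^2)$.
\item[(P2)] Every $(j-1)$-cell $[u,v)$ satisfies $v/u\geq\rho_j^{2j}$.
\item[(P3)] For all $0\leq k<j$ and $x\in[1,2]$, the measure of $\{x'\in[1,x)\mid k_j(x')=k\}$ is within $1/j^2$ of $(x-1)/j$.
\end{enumerate}
This is possible because there are finitely many $(j-1)$-cells. For (P3), group the $j$-cells of each $(j-1)$-cell into consecutive runs of $j$. As $a_j\to\infty$, the ratios of lengths within an untruncated run tend to $1$. The total length of the runs truncated by $x$ or by the end of a $(j-1)$-cell tends to $0$, uniformly in $x$.

\begin{lemma}\label{lem:shift}
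Let $x\in[1,2)$, $1\leq i<j$, and $x'=\rho_j^{-i}x$.
\begin{enumerate}
\item[(a)] If $i\leq e_j(x)$, then $x'\geq1$, $e_j(x')=e_j(x)-i$, and $e_{j'}(x')=e_{j'}(x)$ for all $j'\neq j$.
\item[(b)] If $i>k_j(x)$, then $x'<1$ or $g_j(x')\neq g_j(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $u$ be the left endpoint of the $(j-1)$-cell containing $x$, so that $e_j(x)=\lfloor\log_{\rho_j}(x/u)\rfloor$. If $i\leq e_j(x)$, then $u\leq x'\leq x$. Hence the digits below level $j$ agree and $e_j(x')=e_j(x)-i$. The points $x$ and $x'$ then have the same ratio to the left endpoints of their respective $j$-cells. This ratio determines all later digits, which proves (a).

If $k_j(x)<i\leq e_j(x)$, then (a) gives $g_j(x')<g_j(x)$. If instead $i>e_j(x)$, then $g_j(x)=0$ and $u\rho_j^{-j}<x'<u$. Either $u=1$, or (P2) places $x'$ in the preceding $(j-1)$-cell $[u',u)$ with $x'/u'\geq\rho_j^j$. In the latter case $g_j(x')\geq1$.
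\end{proof}

\subsection{Tensor Products of Remainder Codes}

For $0\leq k\leq j$, define the integer
\[m_j(k)=2^ja_j^j\rho_j^k.\]
In $\Sigma[z]$, let $F_0=z$ and $F_k=1+F_0\cdots F_{k-1}$. These polynomials are monic and pairwise comaximal, and their degrees are $1,1,2,4,\ldots$. For $k<j$, the degree of $F_k$ divides $m_j(k)$, so some power $F_{j,k}$ of $F_k$ has degree $m_j(k)$. For fixed $j$, these powers are again pairwise comaximal.

For $r\in\N$, let $V_j^r$ be the free $\Sigma$-module of polynomials of degree less than $r\,m_j(j)$, with $V_j^0=\{0\}$. Let $\phi_{j,k}:V_j^r\to\Sigma^{m_j(k)}$ list the coefficients of the remainder modulo $F_{j,k}$. A product of at most $r$ of the moduli is monic of degree at most $r\,m_j(j)$. The Chinese remainder theorem therefore shows that
\begin{equation}\label{eq:crt}
(\phi_{j,k})_{k\in E}:V_j^r\to\bigoplus_{k\in E}\Sigma^{m_j(k)}\ \text{ is surjective whenever }E\subseteq\{0,\ldots,j-1\}\text{ and }|E|\leq r.
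\end{equation}

Now let $J\geq1$. An \emph{address} is a tuple $\kk=(k_1,\ldots,k_J)$ with $0\leq k_j<j$. For an address $\kk$ and a tuple $\rr=(r_1,\ldots,r_J)\in\N^J$, define
\[M(\kk)=\prod_{j=1}^Jm_j(k_j),\qquad V^{\rr}=V_J^{r_J}\otimes\cdots\otimes V_1^{r_1},\qquad\phi_{\kk}=\phi_{J,k_J}\otimes\cdots\otimes\phi_{1,k_1},\]
with tensor products over $\Sigma$. For $Z\in V^{\rr}$, we read $\phi_{\kk}(Z)$ as a string of length $M(\kk)$ by ordering its coordinates lexicographically, with the level-$1$ index varying fastest. These strings are the \emph{shares} of $Z$.

\begin{lemma}\label{lem:indep}
Let $A$ be a set of addresses in which, for each $j$, at most $r_j$ values occur as the $j$th entry. If $Z$ is uniform in $V^{\rr}$, then the strings $\phi_{\kk}(Z)$, $\kk\in A$, are independent and uniform.
\end{lemma}

\begin{proof}
Let $E_j$ be the set of $j$th entries. The tensor product of the surjections~\eqref{eq:crt} for $E_1,\ldots,E_J$ is surjective, and its components are the maps $\phi_{\kk}$ for $\kk\in E_1\times\cdots\times E_J\supseteq A$. A surjective homomorphism of finite groups carries the uniform distribution to the uniform distribution.
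\end{proof}

The next lemma says that a share is nearly determined by $r_j$ of its neighbors at level $j$. It also says that this dependence is visible on pieces whose length does not grow with $J$, which is what allows a finite-state gambler to use it.

\begin{lemma}\label{lem:chunks}
Fix $j$, digits $k_1,\ldots,k_j$, and $0\leq r\leq k_j$. Let $\mu=m_1(k_1)\cdots m_j(k_j)$. There is a set $\mathcal{K}=\mathcal{K}(r;k_1,\ldots,k_j)$ of tuples $(w_0,\ldots,w_r)$ of strings, with $|w_i|=\rho_j^{-i}\mu$, that has the following properties.
\begin{enumerate}
\item[(a)] For any $w_1,\ldots,w_r$, at most $b^{\mu/(16j)}$ strings $w_0$ satisfy $(w_0,\ldots,w_r)\in\mathcal{K}$.
\item[(b)] Let $J\geq j$, let $\kk$ be an address extending $(k_1,\ldots,k_j)$, and let $Z\in V^{\rr}$ with $r_j=r$. For $0\leq i\leq r$, obtain $\kk^{(i)}$ from $\kk$ by subtracting $i$ from its $j$th entry, and cut $\phi_{\kk^{(i)}}(Z)$ into $M(\kk)/\mu$ consecutive \emph{chunks} of equal length. Then corresponding chunks of these $r+1$ shares form a tuple in $\mathcal{K}$.
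\end{enumerate}
For $r=0$, the only member of $\mathcal{K}$ is $(0^\mu)$.
\end{lemma}

\begin{proof}
Let $\mu'=\mu/m_j(k_j)$, and let $\mathcal{K}$ consist of the tuples
\[\big((\phi_{j,k_j-i}\otimes\mathrm{id})(f)\big)_{i=0}^r,\qquad f\in V_j^r\otimes\Sigma^{\mu'}.\]
By~\eqref{eq:crt}, the map $f\mapsto(w_1,\ldots,w_r)$ is surjective. Using (P1), the logarithm of the size of each fiber is
\[\mu'\sum_{i=1}^r\big(m_j(j)-m_j(k_j-i)\big)\leq\mu'j\,m_j(0)(\rho_j^j-1)\leq\frac{\mu}{16j}.\]
This proves (a). For (b), note that choosing a chunk amounts to fixing the indices at all levels above $j$. Apply to $Z$ the maps $\phi_{j',k_{j'}}$ for all $j'\neq j$, and then fix those indices. The result is an element $f\in V_j^r\otimes\Sigma^{\mu'}$ that does not depend on $i$, and the chosen chunk of $\phi_{\kk^{(i)}}(Z)$ is $(\phi_{j,k_j-i}\otimes\mathrm{id})(f)$.
\end{proof}

\section{Defining Our Family of Gamblers}\label{sec:family}

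We define one gambler $G_j$ for each level $j$. It will be oblivious when $j$ is odd and adaptive when $j$ is even. Fix integers $1\leq h_j\leq j$ such that every positive integer equals $h_j$ for infinitely many odd $j$ and infinitely many even $j$. The gambler $G_j$ will have $h_j$ heads. Also fix pairwise distinct integers $\kappa(j,i,\sigma)\geq2$, one for each even $j$, each $1\leq i<h_j$, and each sign $\sigma\in\{-1,+1\}$.

Choose an integer $B_j$ that is divisible by $4$ and by every product $m_1(k_1)\cdots m_j(k_j)$ of the kind in Lemma~\ref{lem:chunks}. Take it large enough that
\[B_j\geq8j,\qquad b^{B_j/(16j)}\geq j\cdot j!,\]
and, if $j$ is even, $B_j\geq2\kappa(j,i,\sigma)+4$ for all $i$ and $\sigma$. For $1\leq i<j$, the number $B_{j,i}=\rho_j^{-i}B_j$ is a positive integer less than $B_j$, since $(a_j+1)^{j-1}$ divides $m_j(j-1)$. A \emph{$j$-block} is an interval $[sB_j,(s+1)B_j)$ with $s\in\N$.

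\subsection{Lists and Commands}

Given strings $w_i\in\Sigma^{B_{j,i}}$ for $1\leq i<h_j$, their \emph{list} is the set $\Lambda$ of all $w_0\in\Sigma^{B_j}$ with the following property. For some digits $k_1,\ldots,k_j$ and some $r\leq\min\{k_j,h_j-1\}$, if each of $w_0,\ldots,w_r$ is cut into $B_j/(m_1(k_1)\cdots m_j(k_j))$ equal chunks, then corresponding chunks always form a tuple in $\mathcal{K}(r;k_1,\ldots,k_j)$. There are at most $j\cdot j!$ choices of these parameters, so Lemma~\ref{lem:chunks} gives
\begin{equation}\label{eq:list}
0^{B_j}\in\Lambda\quad\text{and}\quad|\Lambda|\leq b^{B_j/(8j)}.
\end{equation}

For even $j$, a \emph{pad} is a string $y=y_1\cdots y_{B_j/4}$ over $\Sigma$. The \emph{command} $\cmd_j(i,\sigma,y)$ is the string
\[0\,1^{\kappa(j,i,\sigma)}\,0\,y_1\,0\,y_2\,0\cdots y_{B_j/4}\,0,\]
extended with zeros to length $B_j$. It has exactly one maximal run of $1$s of length at least two, so it determines $j$, $i$, $\sigma$, and $y$. A pad is \emph{live} for $\Lambda$ if no command with that pad belongs to $\Lambda$. By~\eqref{eq:list}, at most $b^{B_j/8}\leq\frac12b^{B_j/4}$ pads fail to be live. Hence at least half of all pads are live.

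\subsection{Moving and Betting}

The gambler $G_j$ has one more parameter, a \emph{launch time} $\tau_j\geq a_jB_j$ divisible by $B_j$, which we fix in Section~\ref{sec:proof}. Before time $\tau_j$, it bets uniformly and moves each trailing head $i$ to position $\rho_j^{-i}(\tau_j+B_j)\leq\tau_j$. It then operates in \emph{rounds}, one for each $j$-block. It begins each round with a list $\Lambda$, which in the first round is $\{0^{B_j}\}$.
\begin{itemize}
\item It bets according to the conditional probabilities of the equal mixture of the uniform distributions on $\Lambda$ and on $\Sigma^{B_j}$.
\item Head $i$ advances in the first $B_{j,i}$ steps of the round. If a command $\cmd_j(i,\sigma,y)$ was accepted in the previous round, then head $i$ advances in the first $B_{j,i}+\sigma$ steps instead.
\item It records the string $w_i$ scanned by head $i$ in the first $B_{j,i}$ steps. These are always the $B_{j,i}$ consecutive symbols beginning where that head started the round. The list of these strings is used in the next round.
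\item If $j$ is even and the block just read is a command whose pad is live for $\Lambda$, then it \emph{accepts} that command.
\end{itemize}
These rules need only finitely many states, and for odd $j$ they are oblivious. Call a round a \emph{hit} if its block belongs to $\Lambda$. No command is accepted in a hit. The loss in a round is
\begin{equation}\label{eq:round}
\text{at most }B_j+1\text{ always, and at most }\frac{B_j}{8j}+1\text{ in a hit.}
\end{equation}

The \emph{offset} $\off_{j,i}(n)$ is the sum of the signs of the commands for head $i$ that $G_j$ has accepted in blocks contained in $[0,n)$. It is always $0$ for odd $j$. Whenever $sB_j\geq\tau_j$, head $i$ of $G_j$ satisfies
\begin{equation}\label{eq:position}
\pi_i(sB_j)=\rho_j^{-i}(s+1)B_j+\off_{j,i}\big((s-1)B_j\big).
\end{equation}

\section{Defining Our Family of Strings}\label{sec:strings}

We will build the sequence by repeatedly doubling the length of a prefix. The following proposition describes one such step.

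\begin{proposition}\label{prop:step}
Let $J\geq1$, let $(\alpha,\theta)$ be a profile, and let $\mathcal{G}$ be a finite set of two-way gamblers, each with at most $J$ heads. For all sufficiently large $N$, the following holds. Suppose that $G_1,\ldots,G_J$ have launch times at most $N$, and that after reading $Y\in\Sigma^N$ all their offsets have absolute value at most $N^{0.85}$. Then $Y$ has an extension $X\in\Sigma^{2N}$ with these properties.
\begin{enumerate}
\item[(i)] For every $h$-head gambler $G\in\mathcal{G}$ and every $n\in[N,2N]$,
\[\loss_G(N,n)\geq\alpha_h\cdot(n-N)-3N/J.\]
If $G$ is oblivious, this holds with $\theta_h$ in place of $\alpha_h$.
\item[(ii)] For every even $j\leq J$ and every $n\in[N,2N]$,
\[\loss_{G_j}(N,n)\leq\alpha_{h_j}\cdot(n-N)+5h_jN/j.\]
For odd $j\leq J$, this holds with $\theta_{h_j}$ in place of $\alpha_{h_j}$.
\item[(iii)] At time $2N$, all offsets of $G_1,\ldots,G_J$ have absolute value at most $N^{0.85}$.
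\end{enumerate}
\end{proposition}

Fix data as in the proposition until the end of Section~\ref{sec:ub}. Asymptotic notation refers to $N\to\infty$. Its constants may depend on $J$, the profile, and $\mathcal{G}$, but never on $Y$ or the launch times. From now on, \emph{cell} means $(J+1)$-cell. There are $O(1)$ cells, and the digits of levels at most $J+1$ are constant on each.

\subsection{Headers and Bodies}

Let $\ell$ be the least integer that is at least $N^{0.6}$ and is divisible by $B_1,\ldots,B_J$. It is then divisible by every $M(\kk)$. Put
\[D=\lceil N^{0.7}\rceil\quad\text{and}\quad S=\ell\lceil N^{0.3}\rceil,\]
so that $\ell\sim N^{0.6}$ and $S\sim N^{0.9}$. A \emph{window} is an interval $[s\ell,(s+1)\ell)$ with $s\in\N$.

Number the cells $1,2,\ldots$ from left to right. If $C=[u,v)$ is cell number $c$, consider the union of the windows contained in $[Nu,Nv)$. Its first $2^cJ^2S$ positions form the \emph{header} of $C$, and the rest form the \emph{body} of $C$. The header begins with consecutive \emph{slots} of length $S$, one for each pair $(j,i)$ with $j\leq J$ even and $1\leq i<h_j$. There are fewer than $J^2$ such pairs, so the last $S$ positions of a header are in no slot. Slots and bodies are unions of windows, and all but $O(N^{0.9})$ positions of $[N,2N)$ lie in bodies. Every position of $[N,2N)$ outside the slots and bodies receives the symbol $0$.

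\subsection{Filling the Bodies}

Give each cell $C$ the two \emph{thresholds}
\[\ra(C)=\left|\left\{1\leq h\leq J\;\middle|\;\alpha_h>\frac{k_{J+1}(C)}{J+1}\right\}\right|,\qquad
\ro(C)=\left|\left\{1\leq h\leq J\;\middle|\;\theta_h>\frac{k_{J+1}(C)}{J+1}\right\}\right|.\]
Informally, these are the numbers of adaptive and oblivious trailing heads that will be needed to predict the body of $C$. Since $(\alpha,\theta)$ is a profile,
\begin{equation}\label{eq:thresholds}
\ra(C)\leq\ro(C),\quad\text{and}\quad\ro(C)\geq1\text{ implies }\ra(C)\geq1.
\end{equation}

\begin{observation}\label{obs:density}
For $1\leq h\leq J$ and $n\in[N,2N]$, the number of positions of $[N,n)$ in bodies of cells with $\ra(C)\geq h$ is within $2N/J$ of $\alpha_h\cdot(n-N)$. The same holds for $\ro$ and $\theta_h$.
\end{observation}

\begin{proof}
The condition $\ra(C)\geq h$ selects exactly $\lceil(J+1)\alpha_h\rceil$ of the $J+1$ possible values of $k_{J+1}(C)$. By (P3), the error is at most $2N/(J+1)+O(N^{0.9})$. The proof for $\ro$ is identical.
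\end{proof}

Let $r_j(C)$ be $\ra(C)$ for even $j$ and $\ro(C)$ for odd $j$. The address of $C$ is $\kk(C)=(k_1(C),\ldots,k_J(C))$, and we write $M_C=M(\kk(C))$. Fix, independently of $N$, an injection $\nu$ from the tuples of even-level entries of addresses into $\N$. The \emph{displacement} of $C$ is
\[\Delta_C=D\cdot\nu\big(k_2(C),k_4(C),\ldots\big).\]

Two cells belong to the same \emph{clan} if they have the same $g_1,\ldots,g_J$ and the same $e_{J+1}$. All cells in a clan $\Gamma$ have the same thresholds, and hence the same tuple $\rr(\Gamma)=(r_1(C),\ldots,r_J(C))$. The left endpoint of $C$ is $\prod_{j\leq J+1}\rho_j^{e_j(C)}$, which within a clan is proportional to $M_C$. Distinct cells in a clan therefore have distinct values of $M_C$, and in particular distinct addresses.

For each clan $\Gamma$ and integer $t$, choose $Z_{\Gamma,t}\in V^{\rr(\Gamma)}$ uniformly and independently. For $C\in\Gamma$, the interval
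\[\big[(t+\Delta_C)M_C,\,(t+\Delta_C+1)M_C\big)\]
is called \emph{row $t$ of $C$} if it lies in the body of $C$. We fill it with the share $\phi_{\kk(C)}(Z_{\Gamma,t})$. Each window in a body is a union of rows, so this fills all the bodies.

Rows with the same $\Gamma$ and $t$ are \emph{siblings}. Any row has $t\geq N/M_C-\Delta_C=\Omega(N)$. Siblings in distinct cells $C$ and $C'$ thus begin at distance
\begin{equation}\label{eq:siblings}
\big|(t+\Delta_C)M_C-(t+\Delta_{C'})M_{C'}\big|\geq t-O(D)=\Omega(N).
\end{equation}

\subsection{Filling the Slots}

For each $j$-block in each slot belonging to a pair $(j,i)$, choose a uniform pad, independently of all other choices. A \emph{plan} assigns to each such slot a sign $\sigma$ and an integer between $0$ and $S/B_j$. That many initial $j$-blocks of the slot are filled with $\cmd_j(i,\sigma,y)$, each using its own pad $y$, and the rest of the slot is filled with zeros.

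Each plan $P$ now defines a random extension $X_P\in\Sigma^{2N}$ of $Y$. All these strings are defined on the same probability space and differ only in their slots. There are $N^{O(1)}$ plans.

\begin{observation}\label{obs:slots}
While a slot belonging to $(j,i)$ is read, no offset of $G_1,\ldots,G_J$ other than $\off_{j,i}$ changes.
\end{observation}

\begin{proof}
The slot is a union of $j'$-blocks for every $j'\leq J$. Each maximal run of $1$s in it has length $1$ or $\kappa(j,i,\sigma)$, so it contains no command for any other pair.
\end{proof}

\section{Lower Bound for Arbitrary Gamblers}\label{sec:lb}

In this section we show that, with high probability, part (i) of Proposition~\ref{prop:step} holds for every plan at once. This leaves us free to choose the plan after seeing the random data.

Let $W=[n,n+\ell)$ be a window in a body, let $h\leq J$, and let $\pi=(\pi_1,\ldots,\pi_{h-1})$ be a tuple of positions that are at most $n$. Define
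\[I_i=[\pi_i-\ell,\pi_i+\ell)\cap\N\quad\text{and}\quad T=[0,n)\cap\bigcup_{i=1}^{h-1}I_i.\]
Trailing heads that are at $\pi$ at time $n$ scan only positions in $T\cup W$ while the leading head reads $W$. We say that $W$ is \emph{hidden from $\pi$} if, for every fixed plan $P$, the string $X_P[W]$ is uniform and independent of $X_P[T]$. This is a property of $W$ and $\pi$, not of the outcome of the random choices.

\begin{lemma}\label{lem:hidden}
Suppose that $W$ lies in the body of a cell $C$ in the clan $\Gamma$. For sufficiently large $N$, either of the following conditions implies that $W$ is hidden from $\pi$.
\begin{enumerate}
\item[(a)] Fewer than $\ra(C)$ of the intervals $I_i$ meet bodies of cells in $\Gamma$.
\item[(b)] $h\leq\ro(C)$, and $\pi$ lists the positions at time $n$ of the trailing heads of an oblivious gambler in $\mathcal{G}$.
\end{enumerate}
\end{lemma}

\begin{proof}
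Call a row \emph{seen} if it meets one of $W,I_1,\ldots,I_{h-1}$. For each $t$, let $A_t$ be the set of addresses of the cells in $\Gamma$ whose row $t$ is seen. We claim that $A_t$ satisfies the hypothesis of Lemma~\ref{lem:indep} for $\rr(\Gamma)$. By~\eqref{eq:siblings}, each of the $h$ intervals contributes at most one address to $A_t$. Under (a), this gives $|A_t|\leq\ra(C)\leq\ro(C)$, which proves the claim.

Under (b), it gives $|A_t|\leq h\leq\ro(C)$, which handles the odd levels. Since $\ra(C)\geq1$ by~\eqref{eq:thresholds}, it remains to show that all addresses in $A_t$ agree at the even levels. Suppose that row $t$ is seen in both $C',C''\in\Gamma$. By Observation~\ref{obs:speed}, there are head speeds $\eta'$ and $\eta''$, where the leading head has speed $1$, such that
\[\eta'n=(t+\Delta_{C'})M_{C'}+O(\ell)\quad\text{and}\quad\eta''n=(t+\Delta_{C''})M_{C''}+O(\ell).\]
Eliminating $t$ yields
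\[\left(\frac{\eta'}{M_{C'}}-\frac{\eta''}{M_{C''}}\right)n=\Delta_{C'}-\Delta_{C''}+O(\ell).\]
The coefficient of $n$ belongs to a finite set that does not depend on $N$, and the right side is $O(N^{0.7})$. For large $N$, the coefficient must therefore be $0$. Then $|\Delta_{C'}-\Delta_{C''}|=O(\ell)<D$, so $\Delta_{C'}=\Delta_{C''}$. The claim follows because $\nu$ is injective.

By Lemma~\ref{lem:indep} and the independence of the $Z_{\Gamma,t}$, the symbols in the seen rows of $\Gamma$ are independent and uniform. For a fixed plan, they are also independent of all symbols outside the bodies of $\Gamma$. The window $W$ consists of seen rows of $\Gamma$. Every position of $T$ is outside $W$, and it is either in a seen row of $\Gamma$ or outside the bodies of $\Gamma$. Hence $W$ is hidden from $\pi$.
\end{proof}

On a hidden window, a gambler gains almost nothing, and the commands accepted by $G_j$ nearly cancel. We use Azuma's inequality~\cite{Azu67}: a sum of $m$ martingale differences, each of absolute value at most $1$, has absolute value at least $\lambda$ with probability at most $2\exp(-\lambda^2/(2m))$.

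\begin{lemma}\label{lem:typical}
With probability $1-o(1)$, the following hold on $X_P$ for every plan $P$, every window $W$ in a body, and every tuple $\pi$ from which $W$ is hidden.
\begin{enumerate}
\item[(a)] Any gambler in $\mathcal{G}$ that begins $W$ in any state, with its trailing heads at $\pi$, loses at least $\ell-N^{1/3}$ on $W$.
\item[(b)] If $j\leq J$ is even and $G_j$ begins $W$ with any list and any pending command, with its trailing heads at $\pi$, then the net change in each of its offsets over $W$ is at most $N^{1/3}$ in absolute value.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $P$, $W$, $\pi$, the gambler, and its starting state, and condition on $X_P[T]$. The string $X_P[W]$ remains uniform. Since no trailing head passes the leading head, the state at each step is a function of the previously read symbols of $W$.

The bets therefore define a probability distribution on $\Sigma^\ell$, under which a string with loss $L$ has probability $b^{-L}$. At most $b^{\ell-N^{1/3}}$ strings have loss less than $\ell-N^{1/3}$. Thus (a) fails with probability at most $b^{-N^{1/3}}$.

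For (b), the list used in a round is determined before that round, and the block read in it is conditionally uniform. For each live pad $y$, the commands $\cmd_j(i,+1,y)$ and $\cmd_j(i,-1,y)$ are equally likely. The changes in $\off_{j,i}$ are therefore martingale differences. There are at most $\ell$ of them, so the bound fails with probability at most
\[2\exp\big(-N^{2/3}/(2\ell)\big)=\exp\big(-\Omega(N^{1/15})\big).\]

There are $N^{O(1)}$ choices of plan, window, and tuple. There are $O(1)$ choices of gambler, head, and starting state, since the number of lists and pending commands does not depend on the launch time. A union bound completes the proof.
\end{proof}

Assume that the event in Lemma~\ref{lem:typical} occurs, and run an $h$-head gambler $G\in\mathcal{G}$ on any $X_P$. If $\ra(C)\geq h$, then Lemma~\ref{lem:hidden}(a) shows that each window in the body of $C$ is hidden from the $h-1$ trailing heads, wherever they are. There are $O(N^{0.4})$ windows, at most one of them is cut by the endpoint $n$, and losses are nonnegative. Observation~\ref{obs:density} therefore gives
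\[\loss_G(N,n)\geq\alpha_h\cdot(n-N)-2N/J-O(N^{11/15})\geq\alpha_h\cdot(n-N)-3N/J.\]
If $G$ is oblivious, then Lemma~\ref{lem:hidden}(b) applies to all cells with $\ro(C)\geq h$, and the same calculation gives the bound with $\theta_h$. This proves part (i) of Proposition~\ref{prop:step} for every plan.

\section{Upper Bound for the Gamblers $G_j$}\label{sec:ub}

We now choose a plan that brings the heads of $G_1,\ldots,G_J$ to the right places, and we prove parts (ii) and (iii) of Proposition~\ref{prop:step}.

Call a cell $C$ \emph{open for $G_j$} if $r_j(C)\leq\min\{k_j(C),h_j-1\}$, and \emph{closed for $G_j$} otherwise. Suppose that $C$ is open and $1\leq i\leq r_j(C)$. By Lemma~\ref{lem:shift}(a), the set $\rho_j^{-i}C$ is contained in an earlier cell $C^{(i)}$ of the same clan, whose address is obtained from $\kk(C)$ by subtracting $i$ at level $j$. In particular, $M_{C^{(i)}}=\rho_j^{-i}M_C$. Define the \emph{target} of $(j,i)$ in $C$ to be $(\Delta_{C^{(i)}}-\Delta_C)M_{C^{(i)}}$, and let
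\[\psi_i(x)=\rho_j^{-i}x+(\Delta_{C^{(i)}}-\Delta_C)M_{C^{(i)}}.\]
For every $t$,
\begin{equation}\label{eq:psi}
\psi_i\big((t+\Delta_C)M_C\big)=(t+\Delta_{C^{(i)}})M_{C^{(i)}}.
\end{equation}
In all other cases, the target is $0$. Every target is $O(N^{0.7})$. For odd $j$, every target is $0$, because displacements depend only on the even levels.

Choose the plan from left to right. On reaching the slot for $(j,i)$ in the header of $C$, write commands with the sign that moves $\off_{j,i}$ toward its target in $C$. Stop as soon as the offset equals the target or the slot is full. Let $X$ be the resulting string.

\begin{lemma}\label{lem:steer}
With probability $1-o(1)$, every slot that begins with its offset within $2N^{0.85}$ of the target ends with its offset equal to the target.
\end{lemma}

\begin{proof}
Consider a $j$-block in a slot for $(j,i)$. Condition on all the $Z_{\Gamma,t}$ and on the pads of all earlier blocks. This determines $X$ up to the start of the block, and hence the current list of $G_j$. The block's pad, whether or not it is used, is live with conditional probability at least $1/2$.

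Apply Azuma's inequality to the indicators of these events minus their conditional probabilities. Except with probability $\exp(-\Omega(N^{0.9}))$, at least $S/(4B_j)>2N^{0.85}$ blocks of the slot have live pads. Until the target is reached, each such block moves the offset one unit toward it. The lemma follows because there are $O(1)$ slots.
\end{proof}

Fix an outcome for which the events of Lemmas~\ref{lem:typical} and~\ref{lem:steer} both occur. The \emph{core} of a cell $C=[u,v)$ is the union of the windows in its body that end by $Nv-N^{0.8}$. It omits only the last $O(N^{0.8})$ positions of the body.

\begin{lemma}\label{lem:track}
For every cell $C$ and every $j\leq J$, the offsets of $G_j$ at the end of the body of $C$ have absolute value at most $N^{0.85}$. If $C$ is open for $G_j$, then every round of $G_j$ in the core of $C$ is a hit.
\end{lemma}

\begin{proof}
We treat the cells from left to right. Apart from a block straddling position $N$, each block outside the slots and bodies consists of zeros and changes no offset. By the hypothesis on $Y$, or by the conclusion for the previous cell, all offsets have absolute value at most $N^{0.85}+1$ when the header of $C$ begins. By Lemma~\ref{lem:steer} and Observation~\ref{obs:slots}, they all equal their targets throughout the last $S$ positions of the header. Now fix $j$.

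\emph{Case 1: $C$ is open for $G_j$.} Let $1\leq i\leq r_j(C)$. We first check that $\psi_i$ maps the core of $C$ into the body of $C^{(i)}$. Let $C=[u,v)$ and $C^{(i)}=[u',v')$ be cells number $c$ and $c'<c$. We have $u'\leq\rho_j^{-i}u$ and $\rho_j^{-i}v\leq v'$, and (P1) gives $\rho_j^{-i}\geq3/4$. A point $x$ of the core satisfies $Nu+2^cJ^2S\leq x\leq Nv-N^{0.8}$, so
\[Nu'+\tfrac32\cdot2^{c'}J^2S-O(N^{0.7})\leq\psi_i(x)\leq Nv'-\tfrac34N^{0.8}+O(N^{0.7}).\]
For large $N$, this range lies in $[Nu'+\ell+2^{c'}J^2S,\;Nv'-\ell)$, which lies in the body of $C^{(i)}$. By~\eqref{eq:psi}, the map $\psi_i$ thus carries each row in the core onto its sibling in $C^{(i)}$. Since $\psi_i$ is affine, it carries each chunk, in the sense of Lemma~\ref{lem:chunks}, onto the corresponding chunk.

Consider a block $[sB_j,(s+1)B_j)$ in the core, and assume that all earlier rounds in the core were hits. Then the offsets of $G_j$ have stayed at their targets. By~\eqref{eq:position}, for each $1\leq i\leq r_j(C)$, the string recorded by head $i$ in the previous round is
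\[X\big[\psi_i(sB_j),\psi_i((s+1)B_j)\big).\]
The chunk length $m_1(k_1(C))\cdots m_j(k_j(C))$ divides both $B_j$ and $M_C$, so the block is a union of chunks. By Lemma~\ref{lem:chunks}(b), its contents belong to the current list. Hence this round is also a hit. By induction, all rounds in the core are hits, and the offsets are $O(N^{0.7})$ at the end of the core.

\emph{Case 2: $C$ is closed for $G_j$.} We may assume that $j$ is even, since otherwise the offsets are always $0$. The offsets are $0$ when the core begins. We show by induction that over each window of the core they change by at most $N^{1/3}$. If this holds for the windows preceding $W=[n,n+\ell)$, then the offsets at time $n$ are $O(N^{0.4}N^{1/3})=O(N^{11/15})$. By Lemma~\ref{lem:typical}(b), it suffices to verify condition (a) of Lemma~\ref{lem:hidden} for the current head positions.

This is immediate if $\ra(C)>h_j-1$. Otherwise $\ra(C)>k_j(C)$, because $C$ is closed. Consider a trailing head $i>k_j(C)$ and a position $n'\in I_i$. By~\eqref{eq:position},
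\[\rho_j^in'=n+O(N^{11/15}).\]
The position $n$ is at least $N^{0.8}$ from both ends of the interval $NC$, so $\rho_j^in'/N\in C$. Lemma~\ref{lem:shift}(b) now shows that $n'<N$ or $g_j(n'/N)\neq g_j(C)$. In either case, $n'$ is not in the body of a cell in the clan of $C$. At most $k_j(C)<\ra(C)$ of the intervals $I_i$ therefore meet such bodies, as required. Hence the offsets are $O(N^{11/15})$ at the end of the core.

In both cases, only $O(N^{0.8})$ positions of the body remain. The offsets at the end of the body are thus $O(N^{0.8})$, which is at most $N^{0.85}$ for large $N$.
\end{proof}

Only zeros follow the last body, so Lemma~\ref{lem:track} proves part (iii) of Proposition~\ref{prop:step}.

For part (ii), let $R$ be the number of positions of $[N,n)$ in bodies of cells that are closed for $G_j$. All but $O(N^{0.9})$ of the other positions belong to hits. By~\eqref{eq:round} and $B_j\geq8j$,
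\[\loss_{G_j}(N,n)\leq R+\frac{N}{4j}+O(N^{0.9}).\]
A closed cell satisfies $r_j(C)\geq h_j$ or $k_j(C)<h_j$. For even $j$, Observation~\ref{obs:density} and (P3) therefore give
\[R\leq\alpha_{h_j}\cdot(n-N)+\frac{2N}{J}+\frac{2h_jN}{j}+O(1).\]
For odd $j$, the same holds with $\theta_{h_j}$. Since $j\leq J$ and $h_j\geq1$, the error terms total at most $5h_jN/j$ for large $N$. Part (i) holds for our plan by Section~\ref{sec:lb}, so the proof of Proposition~\ref{prop:step} is complete.

\section{Realizing a Pair of Profiles}\label{sec:proof}

We now apply Proposition~\ref{prop:step} with increasing values of $J$, alternating between the two profiles on ever longer stages. Such alternation is the usual way to prescribe a dimension together with its strong counterpart; see~\cite{AHLM07}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume the second statement of the theorem. Enumerate the countably many two-way gamblers over $\Sigma$. Let $\mathcal{G}_J$ consist of those among the first $J$ that have at most $J$ heads. Stage $J$ uses the profile $(\alpha^-,\theta^-)$ if $J$ is odd and $(\alpha^+,\theta^+)$ if $J$ is even.

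Choose powers of two $N_1<N_2<\cdots$ such that $N_{J+1}\geq JN_J$, $N_J\geq a_JB_J$, and Proposition~\ref{prop:step} applies to $J$, $\mathcal{G}_J$, and the profile of stage $J$ for all $N\geq N_J$. The required size of $N$ does not depend on the launch times. We may therefore now define $\tau_J$ to be the largest multiple of $B_J$ that is at most $N_J$.

Begin with the string $0^{N_1}$. In stage $J$, apply Proposition~\ref{prop:step} successively for
\[N=N_J,\ 2N_J,\ 4N_J,\ \ldots,\ N_{J+1}/2.\]
Part (iii) preserves the hypothesis on offsets from one application to the next. The gambler $G_J$ also satisfies that hypothesis when it is first included, since it has completed no round by time $N_J$. This defines $X\in\Sigma^\omega$.

Fix $h$. For a position $t\in[N_J,N_{J+1})$, let $\alpha_h(t)$ be $\alpha_h^-$ if $J$ is odd and $\alpha_h^+$ if $J$ is even. Put $\alpha_h(t)=\alpha_h^-$ for $t<N_1$, and define
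\[\overline{\alpha}_h(n)=\frac1n\sum_{t<n}\alpha_h(t).\]
These averages lie in $[\alpha_h^-,\alpha_h^+]$. Since $N_J/N_{J+1}\to0$,
\begin{equation}\label{eq:averages}
\liminf_{n\to\infty}\overline{\alpha}_h(n)=\alpha_h^-\quad\text{and}\quad\limsup_{n\to\infty}\overline{\alpha}_h(n)=\alpha_h^+.
\end{equation}

Every two-way $h$-head gambler $G$ belongs to $\mathcal{G}_J$ for all large $J$. The powers of two $N\leq n$ sum to less than $2n$, and the stage number $J$ tends to infinity with $N$. Summing part (i) of Proposition~\ref{prop:step} therefore gives, as $n\to\infty$,
\begin{equation}\label{eq:lower}
\frac{\loss_G(0,n)}{n}\geq\overline{\alpha}_h(n)-o(1).
\end{equation}
For even $j$ with $h_j=h$, the adaptive gambler $G_j$ has finite loss before time $N_j$. Summing part (ii) gives
\begin{equation}\label{eq:upper}
\frac{\loss_{G_j}(0,n)}{n}\leq\overline{\alpha}_h(n)+\frac{10h}{j}+o(1).
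\end{equation}
There are arbitrarily large such $j$. By~\eqref{eq:averages}, \eqref{eq:lower}, and~\eqref{eq:upper}, the two infima in~\eqref{eq:dims} equal $\alpha_h^-$ and $\alpha_h^+$, whether they are taken over adaptive or over two-way gamblers.

Define $\overline{\theta}_h(n)$ in the same way from $\theta_h^-$ and $\theta_h^+$. With $\overline{\theta}_h$ in place of $\overline{\alpha}_h$, inequality~\eqref{eq:lower} holds for every oblivious $h$-head gambler, and~\eqref{eq:upper} holds for the oblivious gamblers $G_j$ with $j$ odd and $h_j=h$. Hence $\odimFS{(h)}(X)=\theta_h^-$ and $\oDimFS{(h)}(X)=\theta_h^+$.
\end{proof}

\section{Conclusion}\label{sec:conc}

Theorem~\ref{thm:main} settles how the adaptive and oblivious predimensions of an individual sequence can depend on the number of heads. It also shows that two-way gamblers have a strict head hierarchy, with the largest possible gap at every step. Several questions remain. First, our upper bounds approach each prescribed value through infinitely many gamblers. Which profiles occur if every infimum must be attained? Second, the two-way and adaptive predimensions of our sequences coincide. Can the two-way values be prescribed separately, subject only to the evident constraints? Finally, our construction is probabilistic, and it would be interesting to find a simple explicit sequence with the properties in Corollary~\ref{cor:hier}.

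\end{document}
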